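# The Fourth-Root Rate of Loss-Based Extensions of Tukey's Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) extended Tukey's depth by replacing the sign function with an auxiliary function $g$. He obtained the rate $n^{-1/2}$ for the deepest points when $g$ is monotone, and breakdown points close to $1/2$ when $g$ is a bounded loss. We show that the first result cannot be extended to the second class. We consider normal samples of fixed dimension $p\ge2$, the median absolute deviation as scale, and any smooth even loss. The set of deepest points, magnified by $n^{1/4}$, then converges in distribution to a random convex body of dimension exactly $p-1$. If the loss is constant outside a bounded interval, as the biweight is, no tie-breaking rule gives a stable remedy. Fewer than $160p^2$ added points, chosen after seeing the sample, drive all deepest points asymptotically to the extreme of that body in any prescribed direction. Under a bounded number of such outliers, every rule therefore has worst-case error of exact order $n^{-1/4}$, with the same limit law.

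*Key words and phrases:* Depth and outlyingness, rate of convergence, random convex set, redescending loss, local instability.

## 1 Introduction

A depth function ranks the points of $R^p$ relative to a data set, and its maximizers serve as affine equivariant estimators of location (Tukey, 1975; Donoho and Gasko, 1992). At elliptic models Tukey's median has breakdown point $1/3$ and converges at the rate $n^{-1/2}$ (Bai and He, 1999; Massé, 2002).

Zhang (2002) embedded Tukey's depth in a family indexed by a function $g$, in order to improve its efficiency and local stability. His Theorem 3.2 gives the rate $n^{-1/2}$ for monotone $g$. His Theorem 3.5 gives breakdown points arbitrarily close to $1/2$ when $g$ is a bounded loss. For losses, however, he proved only consistency. We ask whether the rate theorem can be extended to them.

Related results suggest that it can. For $p=1$ the deepest point is an ordinary M-estimator. The projection median is root-$n$ consistent (Zuo, 2003). For normal data, Minsker and Shen (2024) proved that the set of Tukey medians has diameter $o_p(n^{-1/2})$, and that replacing $o(\sqrt n)$ observations moves it by $o_p(n^{-1/2})$. The general theory of sample minimax solutions of Meitz and Shapiro (2025) does not decide the question. It assumes finitely many worst directions in the population, whereas here all directions tie.

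The answer is negative, and the basic idea is simple. In each direction $a$, the average loss is close to a parabola in $a^\top\theta$. The heights of these parabolas vary with $a$ by order $n^{-1/2}$. The highest one fixes a single coordinate of $\theta$. The others impose no constraint until $(a^\top\theta)^2$ reaches order $n^{-1/2}$. A similar square root underlies the bias of order $\sqrt\varepsilon$ of many robust regression estimators under $\varepsilon$-contamination (He, 1991).

For normal samples, smooth even losses and the median absolute deviation (MAD), we find the limit law of the whole deepest set at the scale $n^{-1/4}$. The main difficulty lies in the directions next to the highest parabola, where weak convergence gives no information about exact minimizers.

A large set of minimizers might seem harmless, since one can select a good element, as Zhang suggests. Our second result rules this out for losses such as the biweight. A number of outliers that does not grow with $n$ removes all the good elements.

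Section 2 defines the depth functions and the limiting body. Section 3 states the main results, and Section 4 contains the proofs. Throughout, $p\ge2$ is fixed and $X=(x_1,\dots,x_n)$ is a sample from $P=N(0,I_p)$, with empirical measure $P_n$. Other nonsingular normal laws follow by affine equivariance. We write $\mathbb S$ for the unit sphere, $Z$ for a standard normal variable with density $\varphi$, and $q$ for its upper quartile. Compact sets carry the Hausdorff distance. Outer probability is understood where needed.

## 2 Depth functions based on a loss

Let $s(a,X)$ be the MAD of $a^\top x_1,\dots,a^\top x_n$, where the median of an even number of values is the midpoint of the middle two. For $g\ge0$, Zhang's outlyingness is
$$O(\theta,X)=\max_{a\in\mathbb S}\frac1n\sum_{i=1}^n g\Big(\frac{a^\top(x_i-\theta)}{s(a,X)}\Big),$$
and the depth is $1/(1+O)$. Let $\Theta(X)$ be the set of deepest points. We use two conditions.

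**(A)** $g$ is even, nondecreasing on $[0,\infty)$ and not constant, $g(0)=0$, and $g''$ is bounded and Lipschitz.

**(R)** For some $c>0$, $g(z)<1$ when $|z|<c$ and $g(z)=1$ when $|z|\ge c$.

Condition (A) covers $z^2$, $\log\cosh z$, $\log(1+z^2)$ and $1-e^{-z^2}$. The biweight $1-(1-z^2/c^2)_+^3$ satisfies both conditions, and Zhang's lower bound for its breakdown point tends to $1/2$ as $c\to\infty$.

Set
$$\gamma=q^{-2}E\,Zg'(Z/q)>0,\qquad \kappa=q\gamma,\qquad h(z)=g(z/q)-\frac{\gamma}{2\varphi(q)}I_{[|z|>q]}.$$
Let $W$ be the centered continuous Gaussian process on $\mathbb S$ with covariance $\mathrm{Cov}_P\{h(a^\top x),h(b^\top x)\}$. It is even. Define
$$K=\Big\{u\in R^p:\ \frac\kappa2(a^\top u)^2\le \max_{\mathbb S}W-W(a)\ \text{ for all }a\in\mathbb S\Big\}.$$

**Proposition 2.1** *Assume (A). Almost surely $W$ has exactly two maximizers $\pm a^*$, and $K$ is a compact, convex, symmetric neighborhood of $0$ in the hyperplane orthogonal to $a^*$.*

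## 3 Some properties of the deepest set

### 3.1 Asymptotics

**Theorem 3.1** *Assume (A). With probability tending to one, $\Theta(X)$ is a compact convex set of dimension $p-1$. Moreover,*
$$n^{1/4}\,\Theta(X)\xrightarrow{\mathcal L}K,\qquad \min_{\theta\in\Theta(X)}\|\theta\|=O_p(n^{-1/2}).$$

Thus an estimator defined as an arbitrary deepest point has the rate $n^{-1/4}$, and no better rate can be guaranteed. By the last assertion, the deepest point nearest to the coordinate-wise median is root-$n$ consistent for clean data. The next theorem shows how little it takes to destroy this.

### 3.2 Behavior under a few outliers

Write $X\cup Y$ for the sample enlarged by a list $Y$ of $|Y|$ points.

**Theorem 3.2** *Assume (A) and (R), and let $160p^2\le k_n=o(\sqrt n)$. Then, uniformly in $e\in\mathbb S$,*
$$\sup_{|Y|\le k_n}\ \min_{\theta\in\Theta(X\cup Y)}e^\top\theta=\max_{\theta\in\Theta(X)}e^\top\theta+o_p(n^{-1/4}).$$
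*The same holds with $\max$ in place of $\min$ on the left.*

**Corollary 3.1** *Under the conditions of Theorem 3.2, let $T$ be any rule that selects a deepest point. Then*
$$n^{1/4}\sup_{|Y|\le k_n}\|T(X\cup Y)\|\xrightarrow{\mathcal L}\max_{u\in K}\|u\|,$$
*and the limit is almost surely positive and finite.*

**Remark 3.1** The lists constructed for $e$ and for $-e$ need differ in only one point. In the enlarged sample, changing a single observation therefore carries every deepest point across the asymptotic diameter of $\Theta(X)$.

**Remark 3.2** The evenness of $g$ is essential. Under (A) and (R), use $g+w\tanh$ with any fixed $w>0$, and take the absolute value of the average as in Zhang's general definition. This changes the outlyingness by at most $w$. Yet all deepest points become $O_p(n^{-1/2})$, uniformly over $|Y|\le k_n=o(\sqrt n)$.

## 4 Technical proofs

### 4.1 The limiting process

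Alexandrov's theorem is a known route to quadratic growth at the optimum of a generic problem (see Bolte, Daniilidis and Lewis, 2011). We combine it with Gaussian integration by parts to obtain faster growth.

**Lemma 4.1** *Let $U\subset\mathbb S$ be a closed cap smaller than a hemisphere, and let $f$ be a nonrandom continuous function on $U$. Almost surely $W+f$ has a unique maximizer $a_U$ on $U$, and $\Delta_U=\max_U(W+f)-(W+f)$ satisfies*
$$\|a-a_U\|^2/\Delta_U(a)\to0\quad\text{as }a\to a_U\text{ in }U.$$

**Proof.** A continuous Gaussian process on a compact metric space whose increments have positive variance has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This applies because $W(a)-W(b)$ has positive variance for $b\ne\pm a$.

Let $W^{(N)}$ be the projection of $W$ on the spherical harmonics of degree at most $N$. By rotation invariance, $W^{(N)}(a)=\xi^\top\zeta(a)$ with $\zeta$ smooth and $\xi$ a standard normal vector independent of $W-W^{(N)}$. Also, for a constant $A_N$,
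$$\|\zeta(a)-\zeta(b)\|^2=(A_N+o(1))\|a-b\|^2\quad\text{as }b\to a.$$
The left side is at most $A_N$ times the squared geodesic distance, and it increases with $N$ to $E\{W(a)-W(b)\}^2$. The jump of $h$ makes this last quantity of order $\|a-b\|$ for nearby points. Hence $A_N\to\infty$.

Given $W-W^{(N)}$, the function $V(\xi)=\max_U(W+f)$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $\xi$, with gradient $\zeta(a_U)$ and Hessian $H\ge0$. The measure $\mathrm{tr}H\,d\xi$ is dominated by the distributional Laplacian of $V$. Integration by parts and Jensen's inequality give
$$E\,\mathrm{tr}H\le E\,\xi^\top\nabla V\le E\max_{\mathbb S} W^{(N)}\le E\max_{\mathbb S} W.$$

Put $D=\zeta(a)-\zeta(a_U)$ and fix $\lambda>0$. We have $V(\xi+\lambda D)\ge V(\xi)-\Delta_U(a)+\lambda D^\top\zeta(a)$. Comparison with the expansion of $V$ yields
$$\Delta_U(a)\ge\{\lambda-\tfrac12\lambda^2\,\mathrm{tr}H-o(1)\}\|D\|^2\quad\text{as }a\to a_U.$$
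Optimizing over $\lambda$ gives $\limsup\|a-a_U\|^2/\Delta_U(a)\le2\,\mathrm{tr}H/A_N$. Take expectations and let $N\to\infty$. ∎

**Proof of Proposition 2.1.** Uniqueness up to sign follows from the lemma of Kim and Pollard, applied on projective space. The set $K$ is compact, convex and symmetric by its definition, and the constraint at $a^*$ gives $K\perp a^*$.

Apply Lemma 4.1 with $f=0$ to finitely many caps whose interiors cover $\mathbb S$. This bounds $\max W-W(a)$ below by a positive multiple of $\min_\pm\|a\pm a^*\|^2$. For $u\perp a^*$ we have $|a^\top u|\le\|u\|\min_\pm\|a\pm a^*\|$. So all sufficiently small such $u$ belong to $K$. ∎

### 4.2 The sample process

Let
$$L_n(a,t,s)=P_n\,g\{(a^\top x-t)/s\},\qquad L(t,s)=E\,g\{(Z-t)/s\}.$$
Then $\partial_tL(0,s)=0$, $\partial_t^2L(0,q)=\kappa$ and $\partial_sL(0,q)=-\gamma$. Fix $\tau>0$ so small that $\partial_t^2L>0.9\kappa$ and $\partial_sL<-0.9\gamma$ when $|t|,|s-q|\le\tau$.

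On this range, the derivatives of order at most two of $g\{(a^\top x-t)/s\}$ are Lipschitz in $(a,t,s)$, with constants polynomial in $\|x\|$. They form Donsker classes, so
$$\|L_n-L\|_{C^2}=O_p(n^{-1/2}),\tag{4.1}$$
where derivatives in $a$ are taken along $\mathbb S$.

For Theorem 3.2 we need a second scale besides the MAD. Let $n_0=\lceil n/2\rceil$ and let $z_{(i)}(a)$ be the ordered projections. Define
$$J(a)=[z_{(n_0-p)}(a),\ z_{(n+1-n_0+p)}(a)].$$
Let $S(a)$ be the least radius of a closed interval with center in $J(a)$ that contains at least $n_0$ of the projections. Below, $\sigma(a)$ denotes either $s(a,X)$ or $S(a)$. Both are even and have Lipschitz constant at most $2\max_i\|x_i\|=O_p(\sqrt{\log n})$.

Almost surely no hyperplane contains more than $p$ sample points. Hence each scale, with its center $\mu$, satisfies
$$P_n(a^\top x\le\mu)=\tfrac12+o(n^{-1/2}),\qquad P_n(|a^\top x-\mu|\le\sigma)=\tfrac12+o(n^{-1/2}).$$
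Halfspaces and slabs are Donsker classes, and
$$\Pr(|Z-\mu|\le \sigma)=\tfrac12+2\varphi(q)(\sigma-q)+O\{\mu^2+(\sigma-q)^2\}.$$
It follows that $\mu=O_p(n^{-1/2})$ and, uniformly in $a$,
$$\sigma(a)=q+\frac{(P_n-P)I_{[|a^\top x|>q]}}{2\varphi(q)}+o_p(n^{-1/2}).\tag{4.2}$$
The same argument proves (4.2) for $s(a,X\cup Y)$, uniformly in $|Y|\le k_n=o(\sqrt n)$.

Let $m(a)$ minimize $L_n(a,t,\sigma(a))$ over $|t|\le\tau$, and let $w_n(a)$ be the minimum. By (4.1) and implicit differentiation, the minimizer of $L_n(a,\cdot,s)$ and its gradient in $(a,s)$ are $O_p(n^{-1/2})$. So $m$ is odd, is $O_p(n^{-1/2})$, and has Lipschitz constant $o_p(n^{-1/4})$. By (4.1) and (4.2),
$$W_n(a):=\sqrt n\{w_n(a)-L(0,q)\}=\sqrt n(P_n-P)h(a^\top x)+o_p(1)\tag{4.3}$$
uniformly in $a$. Thus $W_n\xrightarrow{\mathcal L}W$.

Let $\hat a$ maximize $W_n$, and put $\Delta_n=W_n(\hat a)-W_n$ and $d(a)=\min_\pm\|a\pm\hat a\|$.

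**Lemma 4.2** *For either scale and every sequence $r_n\to0$,*
$$\sup_{0<d(a)\le r_n}\frac{d(a)^2}{\Delta_n(a)}=o_p(1),\qquad\sup_{d(a)>0}\frac{d(a)^2}{\Delta_n(a)}=O_p(1).$$

**Proof.** The second assertion follows from the first, (4.3) and the uniqueness of $\pm a^*$. To prove the first, we tilt $W_n$ by moving observations that do not affect the scale.

Choose a nondegenerate compact interval $I\subset(0,\infty)\setminus\{q\}$ on which $g'(\cdot/q)>0$. Cover $\mathbb S$ by the interiors of finitely many small closed caps $U$, each with a ball $B$ such that $a^\top x\in I$ for $a\in U$ and $x\in B$. Fix a cap, a smooth nonzero function $\chi\ge0$ supported inside $B$, and a coordinate $j$. Let $X^v$ be the sample after each point has followed, for time $v/\sqrt n$, the vector field whose $j$th coordinate is $\chi$ and whose other coordinates vanish. Let $W_n^v$ be $W_n$ computed from $X^v$.

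With probability tending to one, the following holds for all $a\in U$ and $|v|\le2$. The set $J(a)$ is near $0$ and $\sigma(a)$ is near $q$, so moving projections within $I$ leaves $\sigma(a)$ unchanged. The average loss has bounded second derivatives in the flow time and $t$, and its second derivative in $t$ exceeds $\kappa/2$. The implicit function theorem therefore gives
$$|\partial_v^2W_n^v(a)|\le Cn^{-1/2},\qquad \partial_vW_n^v(a)=a_j\,b(a,X^v),$$
where
$$b(a,X)=\sigma(a)^{-1}P_n\Big[\chi(x)\,g'\Big(\frac{a^\top x-m(a)}{\sigma(a)}\Big)\Big].$$
Furthermore, $b(a,X^v)$ converges uniformly in probability to the positive Lipschitz function $b(a)=q^{-1}P[\chi(x)g'(a^\top x/q)]$.

Each function $v\mapsto W_n^v(a)+Cn^{-1/2}v^2$ is thus convex. Their maximum $V_n(v)$ over $a\in U$ converges in law in $C[-2,2]$ to
$$V(v)=\max_{a\in U}\{W(a)+va_jb(a)\}.$$
For fixed $v$, Lemma 4.1 shows that $V(v+\rho)$ exceeds its tangent at $v$ by at most $\sup_a\{C|\rho|\,\|a-a_U\|-\Delta_U(a)\}=o(\rho^2)$, almost surely. By Fubini's theorem, the measure $V''$ is almost surely singular.

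Fix $A>0$ and a sequence $\epsilon_n\to0$. Let $\mathcal E$ be the set of samples for which some maximizer $a'$ of $W_n$ on $U$ and some $a\in U$ satisfy
$$0<|D_j|\le\epsilon_n,\qquad W_n(a')-W_n(a)\le AD_j^2,$$
where $D_j=a_jb(a,X)-a'_jb(a',X)$. Suppose that $X^v\in\mathcal E$ with $v\in[0,1]$, and put $\rho=2AD_j$. The tangents belonging to $a$ and $a'$ give
$$V_n(v+\rho)+V_n(v-\rho)-2V_n(v)\ge\rho D_j-AD_j^2=\rho^2/(4A).$$
Consequently
$$V_n''([v-r,v+r])\ge r/(4A)\quad\text{for some }0<r\le2A\epsilon_n.\tag{4.4}$$

The Lebesgue measure of the set of $v\in[0,1]$ satisfying (4.4) tends to zero in probability. To see this, take a representation in which $V_n\to V$ uniformly almost surely, so that $V_n''\to V''$ vaguely. Choose a compact $\Gamma\subset[0,1]$ of Lebesgue measure arbitrarily close to one with $V''(\Gamma)=0$. Its closed $2A\epsilon_n$-neighborhood $\Gamma_n$ satisfies $V_n''(\Gamma_n)\to0$. By the Vitali covering lemma, the points of $\Gamma$ satisfying (4.4) have measure at most $CA\,V_n''(\Gamma_n)$.

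It follows that $\int_0^1\Pr(X^v\in\mathcal E)\,dv\to0$. The density ratio between an original and a moved observation is $1+O(n^{-1/2})$ uniformly. The likelihood ratio of the whole samples therefore has second moment $(1+O(1/n))^n=O(1)$. By the Cauchy–Schwarz inequality, $\Pr(X\in\mathcal E)^2\le C\Pr(X^v\in\mathcal E)$. Hence $\Pr(X\in\mathcal E)\to0$.

Finally, let $0<\|a-\hat a\|\le r_n$. For large $n$ both points lie in one cap, and we take $a'=\hat a$. If $\epsilon_n\to0$ slowly enough, then with probability tending to one all $|D_j|\le\epsilon_n$ for all such $a$. Also
$$\sum_jD_j^2\ge b(a,X)\,b(\hat a,X)\,\|a-\hat a\|^2.$$
So $\Delta_n(a)\ge c_1A\|a-\hat a\|^2$ with probability tending to one, where $c_1>0$ does not depend on $A$. As $A$ is arbitrary, the lemma follows. ∎

For $\epsilon\ge0$, let
$$K_n(\epsilon)=\{u:\ \tfrac\kappa2(a^\top u)^2\le\Delta_n(a)+\epsilon\text{ for all }a\in\mathbb S\},\qquad K_n=K_n(0).$$

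**Lemma 4.3** *For either scale, $K_n\xrightarrow{\mathcal L}K$, and $K_n(\epsilon_n)$ is within $o_p(1)$ of $K_n$ whenever $\epsilon_n\to0$. The sets $K_n$ for the two scales are within $o_p(1)$ of each other.*

**Proof.** Take a representation in which $W_n\to W$ uniformly almost surely, and choose signs so that $\hat a\to a^*$. The sets $K_n(\epsilon_n)$ are uniformly bounded, and all their limit points lie in $K$.

Conversely, fix $\eta\in(0,1)$. For $u\in K$, put $u_n=(1-\eta)\{u-(\hat a^\top u)\hat a\}$, so that $|a^\top u_n|\le\|u\|d(a)$. By Lemma 4.2 there is an $r>0$ such that, for large $n$ and with probability at least $1-\eta$, all these $u_n$ satisfy the constraints of $K_n$ with $d(a)\le r$. Where $d(a)\ge r$, the function $\max W-W(a)$ is eventually bounded away from zero. There the constraints hold for large $n$ by uniform convergence and the factor $1-\eta$.

Thus both $K_n$ and $K_n(\epsilon_n)$ tend to $K$ in probability in this representation. For the last assertion, note that the two versions of $\Delta_n$ differ by $o_p(1)$, by (4.3). ∎

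**Proof of Theorem 3.1.** Take $\sigma$ to be the MAD. We have $O(0,X)\to L(0,q)$ in probability, and $L(t,q)$ is strictly increasing in $|t|$. Use the direction $\theta/\|\theta\|$, truncate $g$ at a high level, and apply the uniform law of large numbers for slabs. For each $\eta>0$ this shows that $\inf_{\|\theta\|\ge\eta}O(\theta,X)$ exceeds $L(0,q)$ by a fixed amount with probability tending to one. So minimizers exist with probability tending to one, and all $o_p(1)$-approximate minimizers are $o_p(1)$.

Put $\theta_n=m(\hat a)\hat a=O_p(n^{-1/2})$. The function $a^\top\theta_n-m(a)$ vanishes at $\pm\hat a$ and has Lipschitz constant $o_p(n^{-1/4})$. By Lemma 4.2 it is $o_p(n^{-1/4})\sqrt{\Delta_n(a)}$ uniformly in $a$. For $\theta=\theta_n+n^{-1/4}u$ in a shrinking neighborhood of zero, Taylor expansion about $m(a)$ gives
$$\sqrt n\{L_n(a,a^\top\theta,\sigma(a))-w_n(\hat a)\}=-\Delta_n(a)+\frac{\kappa+o_p(1)}2\Big\{a^\top u+o_p(1)\sqrt{\Delta_n(a)}\Big\}^2\tag{4.5}$$
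uniformly in $a$ and $\theta$. This formula holds for either scale.

The right side is nonnegative at $a=\hat a$. When $u=0$, it is nonpositive for all $a$ with probability tending to one. Hence $\min_\theta O(\theta,X)=w_n(\hat a)$, and $\theta$ is deepest exactly when the right side is nonpositive for all $a$. Therefore
$$(1-o_p(1))K_n\subset n^{1/4}\{\Theta(X)-\theta_n\}\subset(1+o_p(1))K_n.$$
By Lemma 4.2, $K_n$ is a neighborhood of zero in $\hat a^\perp$ with probability tending to one. By (4.1), $O(\cdot,X)$ is convex near zero. Lemma 4.3 completes the proof. ∎

### 4.3 The effect of added points

**Proof of Theorem 3.2.** Write
$$\Psi(\theta)=\frac{n+|Y|}{n}\,O(\theta,X\cup Y).$$
Both $g$ and $zg'(z)$ are bounded. So (4.2) gives $\Psi(\theta)=O(\theta,X)+o_p(n^{-1/2})$, uniformly in $\theta$ and $|Y|\le k_n$. By the preceding proof, $\Psi$ has minimizers with probability tending to one. By (4.5), they all lie in $\theta_n+n^{-1/4}K_n(\epsilon_n)$ for some $\epsilon_n\to0$. Lemma 4.3 now gives the upper bound for both versions of the theorem. In particular, all these minimizers are $O_p(n^{-1/4})$.

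For the lower bound, we first add points that give the criterion a conical peak as a function of the direction. One remote point then splits this peak in two, and the two halves pull the deepest point towards the remote point.

From now on $\hat a,m,w_n,\Delta_n,K_n$ refer to the scale $S$. Put $\ell=\log n$ and $\omega=n^{-1.1}$. With probability tending to one:

(a) $\max_i\|x_i\|\le2\sqrt\ell$;

(b) no slab of width $\omega$ contains more than $20p$ sample points;

(c) every slab $\{t\le a^\top x\le t+\ell^2/n\}$ with $|t|\le2$ contains a sample point.

For (b) and (c), use a net of mesh $n^{-2}$ in $(a,t)$, of size $O(n^{2p}\sqrt\ell)$, and double or halve the widths. The failure probability for one slab is at most $(n\omega)^{20p+1}=n^{-2p-0.1}$ in (b), and at most $\exp(-c_1\ell^2)$ in (c).

Fix $\eta\in(0,1)$. After discarding samples of total probability $\eta+o(1)$, we may assume (a)–(c) and read all earlier $O_p$ and $o_p$ terms as $O$ and $o$. Constants below depend only on $\eta$, $p$ and $g$, and $n$ is large.

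*Step 1. The added points.* Let $\hat s=S(\hat a)$, attained with center $\hat\mu\in J(\hat a)$. Let $e_1,\dots,e_{p-1}$ be any orthonormal basis of $\hat a^\perp$. Take unit vectors $v_1,\dots,v_{p+1}\in\hat a^\perp$ with fixed coordinates in this basis, any $p-1$ of which are linearly independent. Put $\lambda_1=\ell^2$, $\lambda_j=\ell^3$ for $j\ge2$, and $N=2(p-1)(40p+2)$. The list $Y$ consists of:

- $Y_1$: the $2p+2$ points $\hat\mu\hat a\pm\ell v_i$;
- $Y_2$: $40p+2$ copies of each point $(\hat\mu+\hat s)\hat a\pm\lambda_je_j$, making $N$ points;
- $Y_3$: $p$ copies of $2\hat a$ and $N+p$ copies of $-2\hat a$;
- one further point $y$.

Thus $|Y|=4p+2N+3<160p^2$, and half the enlarged sample size is
$$n_1=n/2+2p+N+3/2.$$
By evenness it suffices to consider directions
$$a=(1-\|\delta\|^2)^{1/2}\hat a+\delta,\qquad\delta=\sum_j\delta_je_j.$$
Write $|\delta|_\lambda=\max_j\lambda_j|\delta_j|$. Let $\mu'(a)$ and $s'(a)$ be the median and MAD of the enlarged projected sample. Steps 2 and 3 hold for every $y$.

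*Step 2. The new scale.* By (c), $s'(a)=S(a)+O(\ell^2/n)$ for all $a$. For $\|\delta\|\le n^{-1/5}$ we claim that
$$\mu'(a)\in J(a),\qquad|\mu'(a)-\hat\mu|\le2\ell\|\delta\|.\tag{4.6}$$

On passing from $\hat a$ to $a$, the projections of $X$ and the endpoints of $J$ move by at most $4\sqrt\ell\|\delta\|$. At least three indices satisfy $|v_i^\top\delta|\ge c_1\|\delta\|$. So at least three projections of $Y_1$ lie at or below the upper endpoint of $J(a)$. The total number of projections at or below that endpoint is at least
$$(n+1-n_0+p)+3+(N+p)>n_1.$$
The number at or below $\hat\mu+2\ell\|\delta\|$ is at least
$$(n_0-p)+(2p+2)+(N+p)>n_1.$$
The same counts hold from the other side, with $Y_2$ and the copies of $2\hat a$ in place of the copies of $-2\hat a$. This proves (4.6).

The largest distance from $\mu'(a)$ to a projection of $Y_2$ is
$$\bar s(a)=(\hat\mu+\hat s)(1-\|\delta\|^2)^{1/2}+|\delta|_\lambda-\mu'(a)=\hat s+(1+o(1))|\delta|_\lambda.\tag{4.7}$$
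Within this distance lie $n_0$ projections of $X$ and all those of $Y_1$ and $Y_2$. Their number exceeds $n_1$, so $s'\le\bar s$.

Next count the projections at distance strictly less than $\min\{\bar s(a),S(a)+\omega\}$ from $\mu'(a)$. By (4.6), the definition of $S$, and (b), their number is at most
$$(n_0-1+40p)+(2p+2)+(N-40p-2)+1<n_1.$$
Hence $s'\ge\min\{\bar s,S+\omega\}$. Since $S(a)=\hat s+O(\sqrt\ell\|\delta\|)$, we conclude that
$$\begin{aligned}s'(a)&=\bar s(a)&&\text{if }\|\delta\|\le\omega/\ell^4,\\ s'(a)&\ge S(a)+\omega/\ell^3&&\text{if }\omega/\ell^4\le\|\delta\|\le n^{-1/5}.\end{aligned}\tag{4.8}$$

*Step 3. The conical peak.* Let
$$G(a,t,s)=L_n(a,t,s)+\frac1n\sum_{x\in Y_1\cup Y_2\cup Y_3}g\Big(\frac{a^\top x-t}s\Big).$$
The added term is $O(\ell^6/n)$ in $C^2$, so $G$ also satisfies (4.1). Let $t_0$ minimize $G(\hat a,\cdot,\hat s)$ on $[-\tau,\tau]$, with minimum $G_0$. Then $t_0=m(\hat a)+O(1/n)$.

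For $\|\delta\|\le\omega/\ell^4$ and $t=O(n^{-1/4})$, (4.7) and (4.8) give
$$G(a,t,s'(a))=G_0+\tfrac12(\kappa+o(1))(t-t_0)^2-(\gamma+o(1))|\delta|_\lambda.\tag{4.9}$$
For $u\in(1-\eta)K_n$, put $\theta^u=t_0\hat a+n^{-1/4}u$. We claim that
$$G(a,a^\top\theta^u,s'(a))\le G_0-n^{-1.15}\quad\text{if }\|\delta\|\ge\omega/\ell^4.\tag{4.10}$$
Indeed, (4.5) and $\partial_tL_n=O(n^{-1/4})$ imply
$$L_n(a,a^\top\theta^u,S(a))\le w_n(\hat a)-\eta n^{-1/2}\Delta_n(a)+O(n^{-5/4}),$$
and $w_n(\hat a)\le L_n(\hat a,t_0,\hat s)$.

If $\|\delta\|\le n^{-1/5}$, replacing $S$ by $s'$ lowers $L_n$ by at least $\gamma\omega/(2\ell^3)$. Meanwhile the added term of $G$ differs from its value at $(\hat a,t_0,\hat s)$ by $O(\ell^3n^{-6/5})$.

If $\|\delta\|>n^{-1/5}$, Lemma 4.2 gives $n^{-1/2}\Delta_n(a)\ge c_1n^{-9/10}$. The change of scale and the added term contribute only $O(\ell^2/n)$. In both cases (4.10) follows.

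*Step 4. The remote point.* Put $M=n^2$ and
$$y=(t_0+\beta)\hat a+Me_1,\qquad|\beta|\le c\hat s/2,$$
with $c$ as in (R). Then $\Psi(\theta)=\max_aF(a,a^\top\theta)$, where
$$F(a,t)=G(a,t,s'(a))+\frac1n g(z),\qquad z=\frac{a^\top y-t}{s'(a)}.$$
Each $F(a,\cdot)$ is convex on $[-\tau,\tau]$. Call $a$ *active* at $\theta$ if it attains the maximum.

For $\theta=O(n^{-1/4})$, the direction with $\delta=2c\hat sM^{-1}e_1$ has $g(z)=1$. By (4.9),
$$\Psi(\theta)\ge\Psi_*:=G_0+1/n-3\gamma cq\,\ell^2/M.\tag{4.11}$$
Let $\mathcal W=\{a:|\delta|_\lambda\le12cq\,\ell^2/M\}$. On $\mathcal W$ we have $\delta_1=O(1/M)$, and $\delta_j=O(1/(\ell M))$ for $j\ge2$. By (4.9) and (4.10),
$$F\big(a,a^\top(\theta^u+\alpha\hat a)\big)<\Psi_*\quad\text{for }a\notin\mathcal W,\ \ u\in(1-\eta)K_n,\ \ |\alpha|\le1/M.\tag{4.12}$$

Now let $\theta=O(n^{-1/4})$ satisfy $|\hat a^\top\theta-t_0|\le1/M$, and let $a\in\mathcal W$ be active at $\theta$. We claim that
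$$M|\delta_1|\ge cq/3,\qquad\delta_1\,\partial_tF(a,a^\top\theta)<0.\tag{4.13}$$
Here $t=a^\top\theta=t_0+O(1/M)$ and $z=(M\delta_1+\beta)/\hat s+o(1)$. By (4.9) and (4.11), $g(z)\ge1-O(n\ell^2/M)$, so $|z|\ge c-o(1)$. This proves the first inequality and shows that $z$ has the sign of $\delta_1$.

For the second inequality, replace $\delta$ by $(1-r)\delta$ and consider rates of change at $r=0+$. The projections of $y$, $Y_2$ and $Y_3$ are away from the median, so $\mu'$ moves at speed $O(\ell\|\delta\|)$. By the exact expression in (4.7), $s'$ decreases at rate $(1+o(1))|\delta|_\lambda$. The term $G$ therefore increases at rate
$$(\gamma+o(1))|\delta|_\lambda\ge c_1\ell^2/M,$$
while $z$ moves at bounded speed. Since $a$ is a maximizer, the term $g(z)/n$ must compensate. Hence
$$|g'(z)|/n\ge c_2\ell^2/M.$$

On the other hand, $\partial_tG(\hat a,t_0,\hat s)=0$. Near this point $\partial_s\partial_tG=o(1)$ and the other second derivatives are bounded. Thus $\partial_tG(a,t,s'(a))=o(\ell^2/M)$. So $\partial_tF=\partial_tG-g'(z)/(ns')$ has the sign of $-z$, which proves (4.13).

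*Step 5. The choice of $\beta$.* By (4.11) and (4.12), all directions active at $\theta^0=t_0\hat a$ lie in $\mathcal W$. Let $B_\pm$ be the set of $\beta$ for which one of them has $\pm\delta_1\ge0$. By continuity these sets are closed, and they cover $[-c\hat s/2,c\hat s/2]$.

At $\beta=c\hat s/2$, an active direction with $\delta_1<0$ would need $M|\delta_1|\ge3c\hat s/2-o(1)$. By (4.9), the direction with $\delta=c\hat sM^{-1}e_1$, for which $g(z)=1$, would give a larger value. So $B_+$ is nonempty, and similarly so is $B_-$. By connectedness we can choose $\beta\in B_+\cap B_-$. By (4.13), there are then directions $a_+,a_-\in\mathcal W$, both active at $\theta^0$, with
$$\partial_tF(a_+,a_+^\top\theta^0)<0<\partial_tF(a_-,a_-^\top\theta^0).$$

*Step 6. The position of the deepest points.* Let $\theta$ be any minimizer of $\Psi$. We already know that $\theta=O(n^{-1/4})$. Since $\Psi(\theta)\le\Psi(\theta^0)$, convexity gives
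$$a_-^\top(\theta-\theta^0)\le0\le a_+^\top(\theta-\theta^0).$$
As $\|a_\pm-\hat a\|=O(1/M)$, it follows that $\alpha:=\hat a^\top\theta-t_0=O(n^{-1/4}/M)$. So (4.13) applies at $\theta$.

Suppose that $e_1^\top u\ge n^{1/4}e_1^\top\theta+\eta$ for some $u\in(1-\eta)K_n$. Put $\theta'=\theta^u+\alpha\hat a$, so that $\theta'-\theta\perp\hat a$. Let $a$ be active at $\theta$.

If $a\in\mathcal W$, then
$$a^\top(\theta'-\theta)=\delta_1e_1^\top(\theta'-\theta)+O\{n^{-1/4}/(\ell M)\}$$
has the sign of $\delta_1$. By (4.13), $F(a,a^\top\,\cdot)$ has a negative derivative at $\theta$ in the direction $\theta'-\theta$. If $a\notin\mathcal W$, the same conclusion follows from (4.11), (4.12) and convexity.

The active set is compact, and $F$ and $\partial_tF$ are continuous. Hence $\Psi$ decreases in this direction, a contradiction. Every deepest point of $X\cup Y$ therefore satisfies
$$n^{1/4}e_1^\top\theta\ge(1-\eta)\max_{u\in K_n}e_1^\top u-\eta,\qquad\hat a^\top\theta=O(n^{-1/2}).$$

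Given $e\in\mathbb S$, choose $e_1$ along its projection on $\hat a^\perp$, or arbitrarily if that projection vanishes. All estimates are uniform in the basis. Moreover $K_n\subset\hat a^\perp$, and $K_n$ is within $o_p(1)$ of $n^{1/4}\Theta(X)$ by Lemma 4.3 and the proof of Theorem 3.1. Since $\eta$ is arbitrary, the lower bound follows. ∎

**Proof of Corollary 3.1.** The quantity $\sup_Ye^\top T(X\cup Y)$ lies between the two expressions in Theorem 3.2. Maximize over $e$, and apply Theorem 3.1 and Proposition 2.1. ∎

**Proof of Remark 3.1.** The lists $Y_1,Y_2,Y_3$ built for $e_1$ also meet the requirements of Step 1 for $-e_1$. Only $y$ must change. Choose $e_1$ along a diameter of $K_n$. ∎

**Proof of Remark 3.2.** Pairing $a$ with $-a$ shows that the new outlyingness is the maximum over $a$ of the average of $g$ plus $w$ times the absolute average of $\tanh$. The corresponding function classes are bounded and Donsker, and $zg'(z)$ and $z\tanh'z$ are bounded. By (4.2), the outlyingness therefore equals
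$$\max_{a\in\mathbb S}\Big\{L(a^\top\theta,q)+w\Big|E\tanh\frac{Z-a^\top\theta}q\Big|\Big\}+O_p(n^{-1/2}),$$
uniformly in $\theta$ and $Y$. The first term is $L(0,q)$ at zero, and is at least $L(0,q)+c_1w\min(\|\theta\|,1)$ in general. Comparison with $\theta=0$ gives the result. ∎

## References

Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Ann. Statist.* **27**, 1616–1637.

Bolte, J., Daniilidis, A. and Lewis, A.S. (2011). Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* **36**, 55–70.

Donoho, D.L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20**, 1803–1827.

He, X. (1991). A local breakdown property of robust tests in linear regression. *J. Multivariate Anal.* **38**, 294–305.

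Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Massé, J.-C. (2002). Asymptotics for the Tukey median. *J. Multivariate Anal.* **81**, 286–300.

Meitz, M. and Shapiro, A. (2025). Minimax asymptotics. arXiv:2504.11269.

Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

Tukey, J.W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians* **2**, 523–531.

Zhang, J. (2002). Some extensions of Tukey's depth function. *J. Multivariate Anal.* **82**, 134–165. Theorem numbers refer to the revision of August 2000.

Zuo, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31**, 1460–1490.
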